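# Polynomial-Size Successive Convex Relaxation of Quadratic Inequalities on a Ball at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the subset of the Euclidean unit ball of $R^n$ defined by $m$ quadratic inequalities $p_i(x)\le 0$, convex or not, where each $p_i$ is 1-Lipschitz on the ball. Let $F(\epsilon)$ be the set obtained by replacing the right-hand sides with $\epsilon\in(0,1]$. We give a successive semidefinite relaxation method that reaches a convex set between $F$ and the convex hull of $F(\epsilon)$ in $O(\epsilon^{-3}\log(2/\epsilon))$ iterations, independently of $m$ and $n$. Each iteration enlarges the description by a factor polynomial in $m$ and $n$. For fixed $\epsilon$, the output is therefore an explicit semidefinite relaxation of polynomial size.

A lifted version does the same for the convex hull of $\{(x,xx^T):x\in F\}$ in $O(\epsilon^{-4}\log(2/\epsilon))$ iterations, if the radius of the ball is also relaxed by $\epsilon$. One relaxation then serves all quadratic objectives with no further error, and its dual is an approximate S-lemma for any number of nonconvex constraints. In contrast, for small fixed $\epsilon$ the moment hierarchy needs order $\Omega(\epsilon^{-2}\log m)$, and hence superpolynomial size, in the worst case.

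**Keywords:** Complexity, Nonconvex Quadratic Program, Successive Convex Relaxation, Semidefinite Programming, Extended Formulation, S-Lemma.

## 1 Introduction.

Kojima and Tunçel [19] introduced successive convex relaxation as a way to compute the convex hull of a set

$$F=\{x\in C_0: p_i(x)\le 0\ (i=1,\dots,m)\},\qquad p_i(x)=\gamma_i+2q_i^Tx+x^TQ_ix. \tag{1}$$

Here $C_0\subset R^n$ is compact and convex, and the symmetric matrices $Q_i$ are arbitrary. An iteration adjoins quadratic inequalities that are valid for the current set $C_k$, and takes the semidefinite programming (SDP) relaxation of the enlarged system as $C_{k+1}$. For suitable choices of inequalities, the sets $C_k$ decrease to the convex hull $\text{c.hull}(F)$. The scheme extends the procedure of Lovász and Schrijver [21] to continuous variables.

Kojima and Takeda [18] bounded the number of iterations. They put

$$F(\epsilon)=\{x\in C_0:p_i(x)\le\epsilon\ (i=1,\dots,m)\}$$

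and called a compact convex set $C$ an *$\epsilon$-convex-relaxation* of $F$ if $F\subset C\subset\text{c.hull}(F(\epsilon))$. Let $\nu_{\rm lip}$ be the largest Lipschitz constant of the $p_i$ on $C_0$, and let $\nu_{\rm nc}$ be the least $\nu\ge0$ with $Q_i\succeq-\nu I$ for all $i$. Their models are of two kinds.

- The Spherical-SDP Model takes $O(\nu_{\rm lip}^2\nu_{\rm nc}\,\mathrm{diam}(C_0)^4\epsilon^{-3})$ iterations, up to a logarithm. Neither $m$ nor $n$ appears. However, each iteration presupposes the solution of a continuum of nonconvex norm maximization problems.
- The Rank-2 Models use only linear optimization over $C_k$. Their bounds involve $n$ or the sum of the absolute entries of $Q_i$, so they grow with the dimension. Tunçel and Xu [28] obtained comparable bounds for discretized versions.

Neither kind leads to a small convex program. This paper asks whether an $\epsilon$-convex-relaxation can be written down as an SDP of polynomial size. We use the following setting.

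- **Input.** The number $m\ge1$ is finite and $C_0$ is a Euclidean ball. By translation and scaling we assume
$$C_0=B=\{x:\|x\|\le1\},\qquad \nu_{\rm lip}\le1,\qquad 0<\epsilon\le1. \tag{2}$$
Thus $\epsilon$ is measured in units of the Lipschitz constant times the radius. Linear constraints are counted among the $p_i$. Nothing is assumed about rank, sparsity or constraint qualifications, and $F$ may be empty.
- **Output.** We produce a system of linear equations and linear matrix inequalities (LMIs), with auxiliary variables, that projects onto the relaxation. It does not depend on an objective function.
- **Cost.** We count the iterations and the size of this system. No oracle is used to build it.

We also treat the lifted hull $\mathcal M(F)=\text{c.hull}\{(x,xx^T):x\in F\}$, on which every quadratic objective becomes linear. Some tolerance is unavoidable here. If $F$ is the nonnegative part of $B$ and $n\ge5$, then $\mathcal M(F)$ has no semidefinite description of any size, because the copositive cone has none [10].

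Earlier guarantees of polynomial size or time restrict the constraints or accept a loss that grows with $m$. Barvinok [5] and Bienstock [8] give polynomial algorithms when $m$ is fixed. Bienstock and Muñoz [9] give polynomial-size formulations with $\epsilon$-violated constraints when the treewidth is bounded. For intersections of concentric ellipsoids, the basic SDP relaxation is accurate within a factor $O(\log m)$ [22, 7], and with several indefinite constraints its ratio can be unbounded [15]. For general sets there is Lasserre's moment hierarchy [20]. Optimal degree bounds for sum-of-squares certificates are now known as $\epsilon\to0$ on a fixed instance [26], with constants that depend on the instance. Our question concerns fixed $\epsilon$ and growing $m$ and $n$.

Under (2), our main results are as follows.

1. A new choice of valid inequalities, the *Codebook-SDP Model*, reaches an $\epsilon$-convex-relaxation in $O(\epsilon^{-3}\log(2/\epsilon))$ iterations. The relaxation has size $(m+n)^{O(\epsilon^{-3}\log(2/\epsilon))}$ (Theorem 3.4). The iteration bound has the same polynomial factor as the bound of [18] for the Spherical-SDP Model.
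2. A lifted model gives a set $K$ of size $(m+n)^{O(\epsilon^{-4}\log(2/\epsilon))}$ with $\mathcal M(F)\subset K\subset\mathcal M(F^+(\epsilon))$ (Theorem 4.3). Here
$$F^+(\epsilon)=\{x\in R^n:\|x\|\le1+\epsilon,\ p_i(x)\le\epsilon\ (i=1,\dots,m)\}.$$
3. At small fixed $\epsilon$, the Rank-2 Models can need $\Omega(\sqrt n)$ iterations, and the moment hierarchy can need order $\Omega(\epsilon^{-2}\log m)$ (Section 5).

The proofs rest on an alternative for a point $(y,X)$ of the relaxation. If $X-yy^T$ has little mass in eigenvalues above $\epsilon^2/\log m$, random signs turn $(y,X)$ into nearly feasible points. Otherwise a description of $x$ by $O(\log(m+n))$ bits already splits the point into pieces that lie far apart. A disjunction over all such descriptions has polynomial size.

Several ingredients are borrowed. Conditioning until a covariance becomes small is used in [4] and [11]. Jeronimo, Wu and Xu [17] obtain a flat spectrum by reweighting high moments, and Barvinok and Rudelson [6] deduce solvability from a well-spread SDP solution. Hsieh et al. [16] use pseudorandom sets to compress moment relaxations for cubic optimization. The rounding by random signs, and the use of the probability that a quadratic exceeds its mean, come from [22, 7, 15]. What is new is the operator of Section 2.3 and the fact that a bounded number of its iterations suffices.

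## 2 Preliminaries.

Section 2.2 constructs a finite set of points, the codebook. Section 2.3 uses it to define the two models.

### 2.1 Notation and Symbols.

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $A\bullet A'$ for the trace inner product, and $\|\cdot\|$ for the Euclidean and operator norms. Given $(y,X)\in R^n\times\mathcal S^n$, we always put $Y=X-yy^T$. The linearization of $p(x)=\gamma+2q^Tx+x^TQx$ is

$$\hat p(y,X)=\gamma+2q^Ty+Q\bullet X=p(y)+Q\bullet Y.$$

Let

$$\begin{aligned}
\widehat B&=\{(y,X):Y\succeq O,\ \mathrm{tr}\,X\le1\},\\
\widehat C&=\{(y,X)\in\widehat B:y\in C\}\quad\text{for }C\subset B,\\
K_0&=\{(y,X)\in\widehat B:\hat p_i(y,X)\le0\ (i=1,\dots,m)\},\\
\mathcal M(A)&=\text{c.hull}\{(x,xx^T):x\in A\}\quad\text{for compact }A\subset R^n,\\
s&=\lceil\ln(2000m)\rceil .
\end{aligned}$$

We assume (2) from now on. Since $\nabla p_i(x)-\nabla p_i(-x)=4Q_ix$ and $\nabla p_i(x)=\nabla p_i(x/2)+Q_ix$, we have

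$$\|Q_i\|\le\tfrac12,\qquad \|\nabla p_i\|\le1\text{ on }B,\qquad\|\nabla p_i\|\le2\text{ on }2B. \tag{3}$$

A matrix $Y\succeq O$ can be written as $\sum_jv_jv_j^T$ with mutually orthogonal $v_j$. Its *sign vector* is $w=\sum_j\sigma_jv_j$, where the $\sigma_j$ are independent and uniform in $\{-1,1\}$. Then

$$E(y+w)=y,\qquad E(y+w)(y+w)^T=X,\qquad \|w\|^2=\mathrm{tr}\,Y\ \text{ for every outcome}. \tag{4}$$

The *size* of a semidefinite description is the number of variables and equations plus the sum of the orders of its LMIs.

### 2.2 A Codebook for the Unit Ball.

By Alon, Babai and Itai [2], there is an explicit list $\mathcal H$ of at most $8s^2n^2$ matrices in $\{-1,1\}^{s\times n}$ such that any four entries of a uniformly chosen $H\in\mathcal H$ are independent and uniform. Define the *codebook*

$$Z=\{H^Ta/s:\ H\in\mathcal H,\ a\in\mathbb Z^s,\ \|a\|\le2\sqrt s\}.$$

Every such $a$ has $\sum_j|a_j|\le2s$, so there are at most $2^s\binom{3s}{s}\le16^s$ of them. Hence

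$$|Z|\le 8s^2n^216^s=O(m^3n^2). \tag{5}$$

The next lemma combines the linear sketch of [3] with unbiased quantization, as used for gradients in [1, 12].

**Lemma 2.1.** *For every $x\in B$ there are weights $\lambda_z\ge0$ $(z\in Z)$ such that*

$$\sum_z\lambda_z=1,\qquad\sum_z\lambda_zz=x,\qquad\sum_z\lambda_zzz^T\preceq2xx^T+\frac7sI .$$

*Proof:* Let $E_H$ denote the uniform average over $\mathcal H$, so that $E_HH^TH=sI$. Put $\rho_H=(1+\|Hx\|^2/s)/2$. Then

$$\rho_H\ge\tfrac12,\qquad\|Hx\|/\rho_H\le\sqrt s,\qquad E_H\rho_H\le1.$$

We define a random $z\in Z$. Select $H$ with probability $\rho_H/|\mathcal H|$, and with the remaining probability set $z=0$. If $H$ is selected, round the coordinates of $Hx/\rho_H$ independently to adjacent integers, preserving their means. The resulting vector $a$ has norm at most $2\sqrt s$ and covariance at most $I/4$. Set $z=H^Ta/s$. Then $Ez=E_HH^THx/s=x$.

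Let $u$ be a unit vector. We have

$$s^2E(u^Tz)^2\le E_H\left[\frac{((Hu)^THx)^2}{\rho_H}+\frac{\rho_H\|Hu\|^2}{4}\right]\le 2E_H((Hu)^THx)^2+\frac14E_H\rho_H\|Hu\|^2 .$$

The last two averages involve polynomials of degree at most four in the entries of $H$, so we may treat the entries as independent. A row $h$ satisfies

$$E(h^Tu)^2(h^Tx)^2=\|x\|^2+2(u^Tx)^2-2\sum_ju_j^2x_j^2\le3.$$

Summing over pairs of rows gives

$$E_H((Hu)^THx)^2\le s^2(u^Tx)^2+3s,\qquad E_H\|Hu\|^2\|Hx\|^2\le3s^2.$$

The second bound implies $E_H\rho_H\|Hu\|^2\le2s$. Therefore $E(u^Tz)^2\le2(u^Tx)^2+7/s$. Take $\lambda$ to be the distribution of $z$. ∎

### 2.3 The Relaxation Methods.

For a compact convex $K\subset\widehat B$, let $N(K)$ be the set of $(y,X)$ for which there are $\lambda_z\ge0$ and $(y_z,X_z)\in K$ $(z\in Z)$ satisfying

$$\sum_z\lambda_z=1,\qquad\sum_z\lambda_z(y_z,X_z)=(y,X), \tag{6}$$

$$\sum_z\lambda_zz=y,\qquad\sum_z\lambda_zzy_z^T=X,\qquad\sum_z\lambda_zzz^T\preceq2X+\frac7sI . \tag{7}$$

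One may read $(y_z,X_z)$ as the moments of a random point conditioned on its codeword $z$. The operator $N$ depends on the input only through $m$ and $n$.

**Algorithm 2.2.** (Codebook-SDP Model)

Step 0: Start from $C_0=B$ and $k=0$.

Step 1: Set $C_{k+1}=\{y:(y,X)\in K_0\cap N(\widehat{C_k})\text{ for some }X\}$.

Step 2: Increase $k$ by one and repeat Step 1.

**Algorithm 2.3.** (Lifted Model)

Step 0: Start from $K_0$ and $k=0$.

Step 1: Set $K_{k+1}=N(K_k)$.

Step 2: Increase $k$ by one and repeat Step 1.

**Lemma 2.4.**

*(i) The sets $C_k$ and $K_k$ are compact and convex, with $F\subset C_{k+1}\subset C_k$ and $\mathcal M(F)\subset K_{k+1}\subset K_k$.*

*(ii) For $k\ge1$, they have semidefinite descriptions of size $(m+n)^{O(k)}$. These can be written down in a number of operations polynomial in that size.*

*Proof:* In the variables $(\lambda_z,\lambda_zy_z,\lambda_zX_z)$, which range over the cone generated by $\{1\}\times K$, conditions (6) and (7) are linear equations and one LMI. So $N(K)$ is compact and convex, and (6) gives $N(K)\subset K$. If $(x,xx^T)\in K$, take $(y_z,X_z)=(x,xx^T)$ and the weights of Lemma 2.1. This shows $(x,xx^T)\in N(K)$, and (i) follows by induction.

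For (ii), make $|Z|$ copies of a description of $K$, and multiply the constant terms of copy $z$ by $\lambda_z$. Add the similarly homogenized constraints of $\widehat B$ to each copy. They force $\lambda_z\ge0$, and they force a copy with $\lambda_z=0$ to contribute zero to the sums. Together with (6) and (7), this describes $N(K)$. Thus one iteration of either algorithm turns size $\sigma$ into size at most $|Z|(\sigma+O(m+n^2))$. Now use (5). ∎

Algorithm 2.2 is an instance of the successive SDP method of [19]. Take as valid inequalities all $p(x)\le0$ such that $\hat p\le0$ on $N(\widehat{C_k})$. They are valid for $C_k$ by the proof above, and their linearizations define $N(\widehat{C_k})$.

## 3 The Codebook-SDP Model.

Fix $\theta>0$ and put $\delta=\theta^2/(2s)$. For $(y,X)\in\widehat B$, split $Y$ and its sign vector as

$$Y=Y'+Y'',\qquad w=w'+w''.$$

Here $Y'$ and $w'$ collect the terms with $\|v_j\|^2>\delta$, and $Y''$ and $w''$ collect the others. Let $\mu=\mathrm{tr}\,Y'$.

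Lemma 3.1 gives progress when $\mu$ is large, and Lemma 3.2 permits rounding when $\mu$ is small. Lemma 3.3 turns this alternative into an iteration bound. All three are used again in Section 4.

**Lemma 3.1.** *If $(y,X)\in\widehat B$ satisfies (6) and (7), then*

$$\sum_z\lambda_z\|y_z-y\|^2\ge\frac{\mu^2}{2+14\mu/\theta^2}.$$

*The right-hand side is increasing in $\mu$.*

*Proof:* Let $P$ be the orthogonal projection onto the range of $Y'$. Its rank is at most $\mu/\delta$, so the LMI in (7) gives

$$\sum_z\lambda_z\|Pz\|^2\le2\,\mathrm{tr}\,X+\frac{7\mu}{\delta s}\le2+\frac{14\mu}{\theta^2}.$$

The equations in (7) give $Y=\sum_z\lambda_zz(y_z-y)^T$. Hence

$$\mu=\mathrm{tr}(PY)=\sum_z\lambda_z(Pz)^T(y_z-y).$$

The Cauchy–Schwarz inequality proves the bound. Its reciprocal is $2/\mu^2+14/(\mu\theta^2)$, which is decreasing in $\mu$. ∎

**Lemma 3.2.** *Let $(y,X)\in\widehat B$, and let $e$ be a unit vector with $y=\|y\|e$. With probability at least $399/400$,*

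$$|e^Tw''|\le\theta,\qquad|\nabla p_i(y)^Tw''|\le\theta,\qquad w''^TQ_iw''\le Q_i\bullet Y''+2\theta\qquad(i=1,\dots,m). \tag{8}$$

*Proof:* All indices $j,l$ in this proof belong to terms of $w''$. For a set $J$ of such indices, let $w_J=\sum_{j\in J}\sigma_jv_j$. Since $Y''\preceq\delta I$, every $a\in R^n$ satisfies

$$E\exp(a^Tw_J)=\prod_{j\in J}\cosh(a^Tv_j)\le\exp(\delta\|a\|^2/2). \tag{9}$$

By (3) and Chernoff's bound, each of the $m+1$ linear conditions in (8) fails with probability at most $2\exp(-\theta^2/(2\delta))=2\exp(-s)$.

Next let

$$D=w''^TQ_iw''-Q_i\bullet Y''=\sum_{j\ne l}\sigma_j\sigma_l\,v_j^TQ_iv_l .$$

If $J$ is a uniformly random set of indices with complement $J^c$, then $D=4E_J\,w_J^TQ_iw_{J^c}$. We always have $\|Q_iw_{J^c}\|\le1/2$. Apply Jensen's inequality to the average over $J$, and then apply (9) with $w_{J^c}$ fixed. This gives $E\exp(tD)\le\exp(2\delta t^2)$ for every $t$. Hence $D>2\theta$ has probability at most $\exp(-\theta^2/(2\delta))=\exp(-s)$.

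The total probability of failure is at most $(3m+2)\exp(-s)\le1/400$. ∎

The following lemma is a form of the shrinking-ball argument of [18].

**Lemma 3.3.** *Let $A_0\supset A_1\supset\cdots$ and $G$ be compact convex subsets of a Euclidean space. Let $\pi$ be a linear map into $R^n$ with $\pi(A_0)\subset B$, and let $\beta>0$. Suppose that, for every $k$, each $a\in A_{k+1}\setminus G$ is a convex combination $\sum_z\lambda_za_z$ of points of $A_k$ with*

$$\sum_z\lambda_z\|\pi(a_z)-\pi(a)\|^2\ge\beta.$$

*Then, for all integers $r\ge2/\beta$ and $T\ge1$,*

$$A_{rT}\subset(1-2^{-T})G+2^{-T}A_0,$$

*where the right-hand side is empty if $G$ is empty.*

*Proof:* For $a$ as in the hypothesis,

$$\|\pi(a)\|^2\le\sum_z\lambda_z\|\pi(a_z)\|^2-\beta. \tag{10}$$

If $G=\emptyset$, this gives $\|\pi\|^2\le1-k\beta$ on $A_k$, so $A_r=\emptyset$.

Now let $G$ and $A_0$ be nonempty. Fix a linear function $\ell$ and put $g=\max_G\ell$. We claim that if $h>0$ and $\ell-g\le h$ on $A_k$, then $\ell-g\le h/2$ on $A_{k+r}$. To see this, consider

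$$\phi=\ell-g+\frac h2\|\pi\|^2 .$$

We have $\phi\le3h/2$ on $A_k$ and $\phi\le h/2$ on $G\cap A_0$. By (10) and induction on $j$,

$$\phi\le\max\left\{\frac h2,\ \frac{3h}2-\frac{jh\beta}2\right\}\quad\text{on }A_{k+j}.$$

Taking $j=r$ proves the claim.

Let $h_0=\max_{A_0}\ell-g$. If $h_0>0$, then $T$ uses of the claim give $\ell\le g+2^{-T}h_0$ on $A_{rT}$. If $h_0\le0$, the same inequality already holds on $A_0$. Its right-hand side is the maximum of $\ell$ over $(1-2^{-T})G+2^{-T}A_0$. Since $\ell$ was arbitrary, the inclusion follows. ∎

**Theorem 3.4.** *Assume (2), and define*

$$k^*=\begin{cases}1&\text{if }\nu_{\rm nc}\le\epsilon,\\[1ex] \left\lceil\dfrac{45000\,\nu_{\rm nc}}{\epsilon^3}\right\rceil\left\lceil\log_2\dfrac4\epsilon\right\rceil&\text{otherwise.}\end{cases}$$

*For $k\ge k^*$, the iterates of Algorithm 2.2 satisfy*

$$\text{c.hull}(F)\subset C_k\subset\text{c.hull}(F(\epsilon)).$$

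*The set $C_{k^*}$ has an explicit semidefinite description of size $(m+n)^{O(\epsilon^{-3}\log(2/\epsilon))}$.*

For a ball of radius $R$ and unscaled constraints, the second case reads

$$k^*=O\!\left(\frac{\nu_{\rm lip}^2\,\nu_{\rm nc}\,R^4}{\epsilon^3}\log\frac{\nu_{\rm lip}R}{\epsilon}\right).$$

This should be compared with Theorem 3.3 of [18], which needs exact norm maximization over every $C_k$.

*Proof of Theorem 3.4:* The first inclusion and the size follow from Lemma 2.4, since $\nu_{\rm nc}\le1/2$. Every $(y,X)\in K_0$ has $p_i(y)\le-Q_i\bullet Y\le\nu_{\rm nc}$, which settles the case $\nu_{\rm nc}\le\epsilon$. In the other case put

$$\theta=\frac\epsilon{20},\qquad\mu_0=\frac\epsilon{4\nu_{\rm nc}},\qquad G=\text{c.hull}(F(\epsilon/2)).$$

Let $y\in C_{k+1}$, and choose $X$ with $(y,X)\in K_0\cap N(\widehat{C_k})$.

(i) Suppose that $\mu\le\mu_0$. We show that $y\in G$. Choose signs for which (8) holds, and let $u=w''-(e^Tw'')e$. Then $\|u-w''\|\le\theta$ and $u^Ty=0$, so

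$$\|y\pm u\|^2\le\|y\|^2+\mathrm{tr}\,Y\le1.$$

By (3) and (8),

$$|\nabla p_i(y)^Tu|\le2\theta,\qquad u^TQ_iu\le w''^TQ_iw''+\theta\le Q_i\bullet Y''+3\theta.$$

Consequently

$$p_i(y\pm u)\le\hat p_i(y,X)-Q_i\bullet Y'+5\theta\le\nu_{\rm nc}\mu_0+5\theta=\epsilon/2 .$$

Thus $y$ is the midpoint of two points of $F(\epsilon/2)$.

(ii) If $y\notin G$, then $\mu>\mu_0$ by (i). By Lemma 3.1, the hypothesis of Lemma 3.3 holds with $A_k=C_k$, with $\pi$ the identity, and with

$$\frac1\beta=\frac2{\mu_0^2}+\frac{14}{\mu_0\theta^2}=\frac{32\nu_{\rm nc}^2}{\epsilon^2}+\frac{22400\,\nu_{\rm nc}}{\epsilon^3}\le\frac{22500\,\nu_{\rm nc}}{\epsilon^3}.$$

Hence $C_{k^*}\subset(1-\eta)G+\eta B$ for some $\eta\in(0,\epsilon/4]$.

(iii) If $x\in F(\epsilon/2)$ and $b\in B$, the point $(1-\eta)x+\eta b$ lies in $B$ and is within $2\eta\le\epsilon/2$ of $x$. So it belongs to $F(\epsilon)$. Taking convex hulls gives $(1-\eta)G+\eta B\subset\text{c.hull}(F(\epsilon))$. ∎

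## 4 The Lifted Model.

The preceding proof discarded $Y'$ and used a single choice of signs. Both steps change the second moments, which we now have to reproduce exactly.

### 4.1 Exact Moments of Nearly Feasible Points.

Throughout this section, $\theta=\epsilon/12$.

**Lemma 4.1.** *If $(y,X)\in K_0$ and $\mu\le\theta^2$, then $(y,X)\in\mathcal M(F^+(\epsilon/2))$.*

*Proof:* Let $x=y+w$.

(i) We show that (8) implies $x\in F^+(\epsilon/2)$. We have $\|w'\|\le\theta$ and $\|w''\|\le1$. Hence

$$\|x\|^2=\mathrm{tr}\,X+2y^Tw\le1+4\theta,$$

so $\|x\|\le1+2\theta$. Moreover,

$$\begin{aligned}p_i(x)-\hat p_i(y,X)={}&\nabla p_i(y)^Tw'+\nabla p_i(y)^Tw''+2w'^TQ_iw''\\&+(w'^TQ_iw'-Q_i\bullet Y')+(w''^TQ_iw''-Q_i\bullet Y'').\end{aligned}$$

By (3) and (8), the five terms are at most $\theta$, $\theta$, $\theta$, $\theta^2$ and $2\theta$. So $p_i(x)\le6\theta=\epsilon/2$.

(ii) Let $f$ be any quadratic function, and put $\Phi=f(x)-\hat f(y,X)$. This is a polynomial of degree at most two in the signs, and $E\Phi=0$ by (4). Bonami's lemma [23, Section 9.1] states that such a polynomial satisfies $E\Phi^4\le81(E\Phi^2)^2$. If $E\Phi^2>0$, Hölder's inequality gives

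$$E|\Phi|\ge\frac{(E\Phi^2)^{3/2}}{(E\Phi^4)^{1/2}}\ge\frac{(E\Phi^2)^{1/2}}9 .$$

Since $E\max\{\Phi,0\}=E|\Phi|/2$, the Cauchy–Schwarz inequality gives $\Pr(\Phi\ge0)\ge1/324$. This also holds if $E\Phi^2=0$.

(iii) Because $1/324>1/400$, some outcome satisfies both (8) and $\Phi\ge0$. Thus for every quadratic $f$ there is an $x\in F^+(\epsilon/2)$ with $f(x)\ge\hat f(y,X)$. So the compact convex set $\mathcal M(F^+(\epsilon/2))$ is nonempty, and no hyperplane strictly separates $(y,X)$ from it. ∎

**Lemma 4.2.** *If $0\le\eta\le(\epsilon/24)^2$, then*

$$(1-\eta)\mathcal M(F^+(\epsilon/2))+\eta\widehat B\subset\mathcal M(F^+(\epsilon)).$$

*Proof:* It suffices to treat $(\bar y,\bar X)=(1-\eta)(x,xx^T)+\eta(y,X)$ with $x\in F^+(\epsilon/2)$ and $(y,X)\in\widehat B$. Then $\|x-y\|\le5/2$ and

$$\bar Y=\bar X-\bar y\bar y^T=\eta Y+\eta(1-\eta)(x-y)(x-y)^T .$$

Hence $\mathrm{tr}\,\bar Y\le9\eta$ and $\|\bar y-x\|\le3\eta$. Let $\bar w$ be the sign vector of $\bar Y$. Every outcome of $\bar y+\bar w$ is within $6\sqrt\eta\le\epsilon/4$ of $x$, so it lies in $F^+(\epsilon)$ by (3). By (4), its first and second moments are $\bar y$ and $\bar X$. ∎

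### 4.2 Complexity Analysis.

**Theorem 4.3.** *Assume (2), and define*

$$k^*=\left\lceil2\left(\frac{24}\epsilon\right)^4\right\rceil\left\lceil2\log_2\frac{24}\epsilon\right\rceil .$$

*For $k\ge k^*$, the iterates of Algorithm 2.3 satisfy*

$$\mathcal M(F)\subset K_k\subset\mathcal M(F^+(\epsilon)).$$

*The set $K_{k^*}$ has an explicit semidefinite description of size $(m+n)^{O(\epsilon^{-4}\log(2/\epsilon))}$.*

In particular, with $\max\emptyset=-\infty$, every quadratic function $f$ satisfies

$$\max_Ff\le\max_{K_{k^*}}\hat f\le\max_{F^+(\epsilon)}f . \tag{11}$$

There is no error term in (11) and no condition on the coefficients of $f$.

*Proof of Theorem 4.3:* Lemma 2.4 gives the first inclusion and the size. Let $G=\mathcal M(F^+(\epsilon/2))$. By Lemma 4.1, every point of $K_{k+1}\setminus G$ has $\mu>\theta^2$. By Lemma 3.1, the hypothesis of Lemma 3.3 holds with $A_k=K_k$, $\pi(y,X)=y$ and $\beta=\theta^4/16=(\epsilon/24)^4$. Therefore $K_{k^*}\subset(1-\eta)G+\eta K_0$ for some positive $\eta\le(\epsilon/24)^2$. Now apply Lemma 4.2. ∎

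The dual statement is an approximate S-lemma.

**Corollary 4.4.** *Assume (2). There is a convex cone $\mathcal K$ of quadratic functions, with a semidefinite description of size $(m+n)^{O(\epsilon^{-4}\log(2/\epsilon))}$, such that every quadratic $f$ satisfies*

$$f\ge0\text{ on }F^+(\epsilon)\ \Longrightarrow\ f\in\mathcal K\ \Longrightarrow\ f\ge0\text{ on }F.$$

*Proof:* Let $\mathcal K=\{f:\hat f\ge0\text{ on }K_{k^*}\}$. The implications follow from (11). If $K_{k^*}$ is empty, $\mathcal K$ contains all quadratic functions. Otherwise we use Ramana's theorem [24]: a feasible SDP with a finite value has an extended dual SDP of polynomial size that attains the same value. The primal objective enters this dual only as the right-hand side of linear equations. Treating the coefficients of $f$ as variables therefore gives the description. ∎

For homogeneous constraints we obtain a purely multiplicative guarantee.

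**Corollary 4.5.** *Let $F=\{x\in B:x^TA_ix\le1\ (i=1,\dots,m)\}$, where the $A_i\in\mathcal S^n$ may be indefinite and $\|A_i\|\le\rho$. For fixed $\rho\ge1$ and $\epsilon\in(0,1]$, there is a set $K$ with an explicit semidefinite description of size polynomial in $m$ and $n$ such that*

$$\max_Ff\le\max_K\hat f\le(1+\epsilon)^2\max_Ff$$

*for every quadratic function $f$ with $f(0)=0$.*

*Proof:* Apply Theorem 4.3 to $p_i(x)=(x^TA_ix-1)/(2\rho)$ with accuracy $\epsilon/\rho$. Since $1+2\epsilon\le(1+\epsilon)^2$, we have $F^+(\epsilon/\rho)\subset(1+\epsilon)F$. Moreover $F=-F$, and

$$f((1+\epsilon)x)\le(1+\epsilon)^2\max\{f(x),f(-x)\}.$$

Now use (11). ∎

The logarithmic ratios of [22, 7] need no bound $\rho$, so Corollary 4.5 does not contain those results.

## 5 Lower Bounds for Earlier Relaxations.

If $F(\epsilon)$ is empty, then an $\epsilon$-convex-relaxation must be empty. We use this observation to show that Theorem 3.4 cannot be obtained from the Rank-2 Models or from the standard moment hierarchy.

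For $C_0=B$, the Rank-2 Models of [18] adjoin the inequalities $(1-d_0^Tx)(\alpha-d^Tx)\ge0$. Here $d_0$ is a signed coordinate vector and $d^Tx\le\alpha$ supports $C_k$.

**Proposition 5.1.** *For every $n$ there is an instance with $C_0=B$, $\nu_{\rm lip}\le1$ and $m=2$ such that $F(\epsilon)=\emptyset$ for $\epsilon<1/8$, while the $k$th iterates of both Rank-2 Models are nonempty for $k\le\sqrt n/5$.*

*Proof:* Let $a=(1,\dots,1)^T/\sqrt n$ and

$$p_\pm(x)=\tfrac14\left(\tfrac12\pm\tfrac74a^Tx-(a^Tx)^2\right).$$

These functions are 1-Lipschitz on $B$, and their maximum is at least $1/8$ there.

For $|\tau|\le1/4$, the choice $y=\tau a$, $Y=\frac78aa^T$ gives a point of $K_0$. It satisfies the linearized rank-2 inequalities if $y-Yd_0/(1-d_0^Ty)\in C_k$ for every $d_0$. These points are multiples of $a$ within $7/(6\sqrt n)$ of $y$. By induction, $\tau a\in C_k$ whenever $|\tau|\le1/4-7k/(6\sqrt n)$. ∎

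The moment relaxation of order $r$ [20] asks for a linear functional $L$ on polynomials of degree at most $2r$, with $L(1)=1$. It must be nonnegative on all polynomials of the forms $g^2$, $-g^2p_i$ and $g^2(1-\|x\|^2)$ within that degree. Its moment matrix has order $\binom{n+r}{r}$.

We use the following theorem of Grigoriev [13] and Schoenebeck [25]. There are a constant $c_0>0$ and, for infinitely many $M$, a system of $M$ equations $\xi_a\xi_b\xi_c=\pm1$, each in three distinct variables, with these properties:

- Every assignment of signs violates at least $M/3$ equations.
- There is a linear functional $\tilde E$ on polynomials of degree at most $c_0M$, with $\tilde E(1)=1$. Within that degree, it is nonnegative on squares and vanishes on all multiples of the polynomials $\xi_a^2-1$ and of the polynomials $\xi_a\xi_b\xi_c\mp1$ defining the equations.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. For every $\epsilon\in(0,1/100]$ and infinitely many $m$, there is an instance satisfying (2), with $n=m$ and $F(\epsilon)=\emptyset$, whose moment relaxation is feasible at every order $r\le c\,\epsilon^{-2}\ln m$.*

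For fixed $\epsilon$, a moment relaxation that is an $\epsilon$-convex-relaxation of such an instance therefore has size $m^{\Omega(\log m)}$.

*Proof of Theorem 5.2:* (i) We first construct the instance. Take a system as above with $M$ large. Let $x(\xi)\in R^{3M}$ list the three variables of each equation, divided by $\sqrt{3M}$. Let $\Pi$ be the orthogonal projection onto the range of this linear map. Let $T_j\subset\{-1,1\}^3$ be the solution set of equation $j$, and put

$$P=\frac1{\sqrt{3M}}\prod_{j=1}^M\text{c.hull}(T_j),\qquad p_0(x)=\frac{1-\|\Pi x\|^2}2 .$$

Divide the equations into $J=\lfloor(100\epsilon)^{-2}\rfloor$ nonempty blocks of at most $\lceil M/J\rceil$ equations. Accordingly write $x=(x^1,\dots,x^J)$ and $P=P_1\times\dots\times P_J$. For a block $b$ of dimension $d$, choose a $\frac1{100}$-net of its unit sphere with at most $201^d$ points. The constraints are $p_0(x)\le0$ and, for every block $b$ and every $u$ in its net,

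$$u^Tx^b-\max_{t\in P_b}u^Tt\le0. \tag{12}$$

All of them are 1-Lipschitz on $B$. Repeat constraints and add unused variables so that $n=m=1+J\cdot201^{3\lceil M/J\rceil}$. For large $M$ we have $\ln m\le20M/J$, and so

$$M\ge\frac{\epsilon^{-2}\ln m}{4\cdot10^5}. \tag{13}$$

We omit the unused variables from the notation.

(ii) We show that $F(\epsilon)=\emptyset$. Let $t$ be a vertex of $P$ and let $\xi$ be a real vector. The signs of $\xi$, with zero counted as positive, violate at least $M/3$ equations. In each of these, some coordinate of $t-x(\xi)$ has absolute value at least $1/\sqrt{3M}$. Hence $\|t-\Pi t\|^2\ge1/9$. Since $\|t\|=1$, convexity gives $\|\Pi x\|^2\le8/9$ on $P$.

Suppose that $x\in F(\epsilon)$. Let $r_b$ be the common norm of the vertices of $P_b$, so that $\sum_br_b^2=1$. The distance from $x^b$ to $P_b$, if positive, is the maximum of the left-hand side of (12) over all unit vectors $u$. Passing to the net gives

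$$\mathrm{dist}(x^b,P_b)\le\epsilon+(\|x^b\|+r_b)/100 .$$

Therefore $\mathrm{dist}(x,P)\le\epsilon\sqrt J+0.02\le0.03$. It follows that $\|\Pi x\|\le\sqrt{8/9}+0.03$, and so $p_0(x)>0.02>\epsilon$, a contradiction.

(iii) Let $2r+6\le c_0M$. Define $L(f)=\tilde E\,f(x(\xi))$, with the unused variables set to zero. Then $L(1)=1$ and $L(g^2)\ge0$. Both $p_0(x(\xi))$ and $1-\|x(\xi)\|^2$ are linear combinations of the $\xi_a^2-1$, so their conditions hold with equality.

The negative of the left-hand side of (12), evaluated at $x(\xi)$, is a sum of affine functions $\phi_j$, one for each equation in the block. Each $\phi_j$ depends on the three variables of equation $j$ and is nonnegative on $T_j$. Write $\phi_j=\sum_t\phi_j(t)\chi_t$, where $\chi_t$ is the multilinear indicator of $t\in\{-1,1\}^3$.

Modulo the $\xi_a^2-1$, and within degree six, $\chi_t$ equals $\chi_t^2$. If $t\notin T_j$ and the equation is $\xi_a\xi_b\xi_c=\omega$, then in the same sense $\chi_t$ equals $\chi_t(1-\omega\xi_a\xi_b\xi_c)/2$. So for $\deg g\le r$, the value $\tilde E(g^2\chi_t)$ is nonnegative when $t\in T_j$ and zero otherwise. Thus $L$ is feasible, and (13) completes the proof. ∎

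## 6 Concluding Discussions.

(A) Kojima and Takeda allow an arbitrary compact convex set $C_0$, whose constraints are not relaxed in $F(\epsilon)$. Some restriction on $C_0$ is necessary for an efficient relaxation.

In the proof of Theorem 5.2, replace the equations by clauses with three literals. Take the polytope $P$ itself as $C_0$, with $p_0$ as the only constraint. If the formula is satisfiable, then $F\ne\emptyset$. If every assignment violates at least $M/9$ clauses, the argument of step (ii) gives $p_0\ge1/54$ on $P$, so $F(1/100)=\emptyset$. Distinguishing these cases is NP-hard [14]. Hence, unless P = NP, no method can construct $(1/100)$-convex-relaxations for all polytopes $C_0\subset B$ and test their emptiness in polynomial time. Our theorems do cover the linear inequalities of such a polytope when they are counted among the $p_i$.

(B) Theorem 4.3 extends to a quadratic matrix inequality, and in particular to a bilinear one. Consider

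$$\sum_{j,l=0}^nx_jx_lA_{jl}\preceq O,\qquad x_0=1,\qquad A_{jl}=A_{lj}\in\mathcal S^m.$$

Let $A$ be the block matrix $(A_{jl})$ with $A_{00}$ replaced by $O$, and assume $\|A\|\le1/3$. Define $K_0$ by the linearized inequality, and define $F^+(\epsilon)$ with the right-hand side $\epsilon I$.

Put $A(u,v)=(u\otimes I)^TA(v\otimes I)$, a symmetric matrix of norm at most $\|u\|\|v\|/3$. Give $w$ and the $v_j$ a zeroth coordinate $0$. Then $2A((1,y),w)$ and $A(w,w)$ take the places of $\nabla p_i(y)^Tw$ and $w^TQ_iw$, and they obey the norm bounds that Section 4.1 draws from (3). For the terms of $w''$,

$$\sum_jA(u,v_j)^2=(u\otimes I)^TA(Y''\otimes I)A(u\otimes I)\preceq\frac{\delta\|u\|^2}9I .$$

In Lemma 3.2, replace (9) by the inequality $E\,\mathrm{tr}\exp(\sum_j\sigma_jB_j)\le m\exp(\|\sum_jB_j^2\|/2)$ for $B_j\in\mathcal S^m$ [27], and apply Jensen's inequality to the convex function $\mathrm{tr}\exp$. The failure probability is again at most $(3m+2)\exp(-s)$. The other proofs are unchanged.

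(C) Our results concern the size of relaxations at fixed accuracy. The constants are far too large for computation, and we have not analyzed the numerical solution of the resulting SDPs. We do not claim that the exponents $\epsilon^{-3}\log(2/\epsilon)$ and $\epsilon^{-4}\log(2/\epsilon)$ are optimal. It remains open what the best exponents are, and whether a codebook adapted to the matrices $Q_i$ can reduce them.
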